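# Optimal Stochastic Strongly Convex Optimization with $\Theta(d\log T)$ Accesses to the Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic strongly convex optimization in $\mathbb R^d$ under a convex constraint that is expensive to access. The Epro-SGD method of Chen et al. attains the rate $O(\kappa^2/T)$ with $T$ stochastic gradients, $T$ constraint evaluations and $\log T$ projections, where $\kappa$ is the condition number of the constraint. Later work reduced the projections to one. We present a method whose rate is $O(1/T)$, free of $\kappa$ and $d$, in expectation and with high probability. It uses one projection and only $O(d\log(1+\kappa^2T/d))$ constraint evaluations in total. Over an arbitrary closed convex set, it attains the same rate with $O(d\log(1+T/d))$ projections. We also prove that, for large $T\ge d^5$, every deterministic method needs $\Omega(d\log T)$ projections for this rate, even if it knows the objective.

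## 1 INTRODUCTION

Stochastic gradient descent (SGD) has cheap iterations only if the feasible set is cheap to handle. Consider
$$\min_x f(x)\quad\text{s.t.}\quad x\in\mathcal D=\{x\in\mathbb R^d:c(x)\le0\},\tag{1}$$
where $c$ is convex and $f$ is $\beta$-strongly convex, possibly nonsmooth, with stochastic subgradients bounded by $G_1$. The constraint can be accessed by a *projection* $\mathcal P_{\mathcal D}$, or by an *evaluation*, which returns $c(x)$ and a subgradient. For a semidefinite constraint these cost an eigendecomposition and an extreme eigenvector, respectively.

Chen, Yang, Lin, Zhang and Chang [3] avoid most projections by running SGD on $f+\lambda[c]_+$. This has two costs. The constraint is still evaluated at every iteration, and the penalty multiplies the error bound by $\kappa^2$, with $\kappa$ defined in Section 3.1. We address both with an epoch-cut SGD method (Ecut-SGD). The table gives orders of magnitude for $T$ stochastic gradients.

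| Method | Error $\times\,\beta/G_1^2$ | Evaluations | Projections |
|---|---|---|---|
| Epoch-SGD [7] | $1/T$ | 0 | $T$ |
| Epro-SGD [3] | $\kappa^2/T$ | $T$ | $\log T$ |
| Yang, Lin and Zhang [20] | $\kappa^2/T$ | $T$ | 1 |
| **Theorem 1** | $1/T$ | $d\log(1+\kappa^2T/d)$ | 1 |
| **Corollary 2** (any closed convex set) | $1/T$ | 0 | $d\log(1+T/d)$ |

Section 4 gives lower bounds for both new counts. In particular, it determines the number of projections needed for the optimal rate, up to an absolute constant, once $T$ is polynomially large in $d$.

## 2 RELATED WORK

One-projection methods originate with Mahdavi et al. [11], who obtained $O(\log T/T)$. The logarithm was removed in [3] with $\log T$ projections and in [20] with one. Zhang et al. [21] use logarithmically many projections and no evaluations, but require a smooth objective. For Lipschitz objectives, Thekumparampil et al. [18] reach accuracy $\varepsilon$ with $O(1/\varepsilon)$ projections. Methods based on separation oracles or Polyak steps [4, 8, 12] access the constraint at every iteration.

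Cutting-plane methods have logarithmic complexity with exact oracles. Obozov and Gasnikov [15] recently obtained sharp bounds of the form $d\log(1+v/d)$ with a regularized determinant potential. Halbey et al. [6] obtained logarithmic bounds with linear minimization oracles. The stochastic versions in [5, 15] draw a full-accuracy minibatch for each cut, which multiplies the sample complexity by the number of cuts. Our method has no such factor.

We build on the inscribed ellipsoid method of Tarasov, Khachiyan and Erlikh [17] and on dual averaging [14]. Lemma 2 adapts the ellipsoid comparisons of [9, 17] to a regularized potential. To combine them with noise, we sample each accepted SGD trajectory a second time. This removes the bias caused by discarding infeasible trajectories.

The classical $\Omega(d\log(1/\varepsilon))$ bounds [2, 13] concern local oracles, and a projection is not local. Lower bounds for proximal oracles such as [19] need a dimension larger than the number of queries. Theorem 2 treats the opposite regime. Its proof borrows the device of freezing nearly tight constraints from discrepancy theory [1, 10].

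## 3 EPOCH-CUT SGD ALGORITHM

### 3.1 SETUP AND BACKGROUND

Let $x_*$ solve (1), and let $f_*=f(x_*)$. Let $\mathcal X$ be a known simple closed convex set with $x_*\in\mathcal X$ and $\mathcal P_{\mathcal D}(\mathcal X)\subseteq\mathcal X$. Examples are a ball containing $\mathcal D$, or a large enough ball centered at a feasible point. We assume the following for $x,y\in\mathcal X$.

- **A1.** Each gradient call at $x$ returns an independent sample $g(x)$ with $\|g(x)\|\le G_1$. Its mean $\bar g(x)$ satisfies $f(y)\ge f(x)+\bar g(x)^\top(y-x)+\frac\beta2\|y-x\|^2$.
- **A2.** The subgradients of $c$ at $x$ have norm at most $G_2$.
- **A3.** $\operatorname{dist}(x,\mathcal D)\le[c(x)]_+/\rho$.

Put $\kappa=\max\{1,G_2/\rho\}$. The letter $C$ denotes positive absolute constants.

**Remarks.** A3 is the conclusion of Lemma 1 in [3]. We restrict A1 to $\mathcal X$ because a strongly convex function cannot have bounded gradients on all of $\mathbb R^d$.

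In the algorithm and its analysis we rescale so that $\beta=G_1=1$. Then $f$ is 1-Lipschitz on $\mathcal X$. Adding A1 at $(x,y)$ and $(y,x)$ gives $\operatorname{diam}\mathcal X\le2$. The function $F=f+\operatorname{dist}(\cdot,\mathcal D)$ is convex on $\mathcal X$, and there
$$f_*\le f(\mathcal P_{\mathcal D}[x])\le F(x)\le f_*+4.\tag2$$

**Lemma 1.** *If $z\in\mathcal X$ and $c(z)>0$, one evaluation gives a halfspace $\{x:u^\top x\le b\}\supseteq\mathcal D$ with $\|u\|=1$ and $\operatorname{dist}(z,\mathcal D)\le\kappa(u^\top z-b)$.*

*Proof.* The returned subgradient $v$ is nonzero because $\mathcal D\neq\emptyset$. Normalize the inequality $c(z)+v^\top(x-z)\le0$. Then $u^\top z-b=c(z)/\|v\|\ge\rho\operatorname{dist}(z,\mathcal D)/G_2$. ∎

### 3.2 MAIN ALGORITHM

Given $T\ge2$ and a confidence parameter $L\ge1$, let $C_0=2\cdot10^6$ and
$$N=\lceil C_0d\ln(1+\kappa^2T/d)\rceil,\quad K=\min\{N,\lfloor T/2\rfloor\},\quad n=\Big\lfloor\frac T{2K}\Big\rfloor,\quad\gamma=\frac KN,$$
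$$\nu=25\gamma,\qquad\theta=\frac1{400\sqrt L},\qquad\Delta=\frac1{\kappa T},\qquad A_*=\frac{KN}{10^6\kappa^2}.$$
Note that $\gamma<1$ implies $n=1$.

The method stores a quadratic $Q$ with Hessian $AI$ and a list of halfspaces $(u_i,b_i)$ containing $\mathcal D$. Call $(x,\Sigma)$ *admissible* if $x\in\mathcal X$, $\Sigma\succ0$, and
$$u_i^\top x+\sqrt{u_i^\top\Sigma u_i}\le b_i+\Delta\quad\text{for all }i.$$
With $B=\max\{A,A_*\}$, define
$$\Psi(x,\Sigma)=Q(x)+\frac B2\operatorname{tr}\Sigma-\nu\ln\det\Sigma .$$
Let $\Phi(x)$ be its minimum over admissible $\Sigma$, or $+\infty$ if there is none. Let $V$ be its overall minimum, attained at $(q,\Sigma)$. The constraints and $\Psi-Q$ are convex in $(x,\Sigma^{1/2})$, so $\Phi-Q$ is convex and
$$\Phi(x)\ge V+\frac A2\|x-q\|^2.\tag3$$

Set $r=3/\sqrt A$, and define a trust region $\mathcal E$ and a tolerance $\tau$:

- If $A<A_*$, let $\mathcal E=\{x\in\mathcal X:\|x-q\|\le\sqrt{2\gamma/A}\}$ and $\tau=\Delta+\sqrt{8\gamma/A}$.
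- If $A\ge A_*$, let $\mathcal E=\{x\in\mathcal X:\|\Sigma^{-1/2}(x-q)\|\le1/3\}$ and $\tau=\Delta$.

**Algorithm 1 (Ecut-SGD).** Take $x_0\in\mathcal X$. Start with $A=A_1=K/100$, $Q=\frac{A_1}2\|x-x_0\|^2$, an empty list, and a clock at $0$. While the clock is below $K$, run the following epoch.

1. Compute $q,\mathcal E,r,\tau$ and set $x_1=q$.
2. For $t<n$, draw $g_t=g(x_t)$ and set $x_{t+1}=\mathcal P_{\mathcal E}[x_t-rg_t/\sqrt n]$.
3. Evaluate $c$ at $z=\frac1n\sum_{t=1}^n x_t$.
4. If $c(z)>0$ and Lemma 1 gives $u^\top z-b>\tau$, *reject*: append $(u,b)$ to the list and advance the clock by $\gamma$.
5. Otherwise *accept*, and advance the clock by $1$.
   - Draw $g_n=g(x_n)$. Put $\bar a=\min\{A,\theta\sqrt{nA}\}$ and
   $$\ell(x)=\frac1n\sum_{t=1}^ng_t^\top(x-x_t)+\frac r{\sqrt n}+\frac1{2\bar a}.$$
   - Choose $a\in[0,\bar a]$ maximizing $\inf_x\{\Phi(x)+2a\ell(x)\}$.
   - Draw fresh samples $g'_t=g(x_t)$ for $t\le n$, and update
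   $$Q\leftarrow Q+\frac an\sum_{t=1}^n\Big[g_t'^\top(x-x_t)+\tfrac14\|x-x_t\|^2\Big],\qquad A\leftarrow A+\frac a2.$$

Index the accepted epochs by $k$, and let $A_{\rm end}$ be the final value of $A$. Return $\widetilde x=\mathcal P_{\mathcal D}[\widehat x]$, where
$$\widehat x=\frac{2A_1x_0+\sum_ka_kz_k}{2A_{\rm end}}.$$

The next two lemmas bound the increase of $V$ in each kind of epoch.

**Lemma 2.** *(a) $\{\Phi\le V+\gamma\}\subseteq\mathcal E\subseteq\{x:\|x-q\|\le r\}$. (b) A rejected epoch increases $V$ by at least $\gamma$.*

*Proof.* Let $(x',\Sigma')$ be any admissible pair with $\Psi(x',\Sigma')\le V+\gamma$. For (b), it suffices to show that this pair violates the new constraint. Note that $z\in\mathcal E$.

Suppose $A<A_*$. Then (3) gives (a) and $\|z-x'\|\le\sqrt{8\gamma/A}$. Hence rejection implies $u^\top x'>b+\Delta$.

Suppose $A\ge A_*$, so $B=A$. Truncating the eigenvalues of $\Sigma$ at $2\nu/A$ preserves admissibility and would lower $\Psi$ if any were larger. Thus $\Sigma\preceq(2\nu/A)I$, which gives the second inclusion in (a).

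Write $\Sigma=RR^\top$ and $\Sigma'=RM^2R^\top$ with $M=\operatorname{diag}(m_i)\succ0$. Put $w=R^{-1}(x'-q)$ and
$$\Sigma_1=\tfrac14R(I+M)^2R^\top,\qquad\Sigma_2=R\big(M+\tfrac14ww^\top\big)R^\top.$$
Both are admissible at $\bar x=(q+x')/2$. To see this, fix a stored halfspace. Let $p=R^\top u_i$, $s=b_i+\Delta-u_i^\top q$ and $s'=b_i+\Delta-u_i^\top x'$. Then $s\ge\|p\|$, $s'\ge\|Mp\|$ and $s-s'=p^\top w$. Therefore
$$\tfrac12\|(I+M)p\|\le\tfrac12(s+s'),\qquad p^\top Mp+\tfrac14(p^\top w)^2\le ss'+\tfrac14(s-s')^2=\tfrac14(s+s')^2.$$

Both $(I+M)^2/4$ and $M$ are at most $(I+M^2)/2$. The rank-one part of $\Sigma_2$ adds $A\|x'-q\|^2/8$ to the trace term, and this equals $\frac12(Q(q)+Q(x'))-Q(\bar x)$. Consequently
$$V\le\Psi(\bar x,\Sigma_1)\le V+\frac\gamma2-\nu\sum_i\ln\frac{(1+m_i)^2}{4m_i},$$
$$V\le\Psi(\bar x,\Sigma_2)\le V+\frac\gamma2-\nu\ln\Big(1+\frac{w^\top M^{-1}w}4\Big).$$
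Each logarithm is nonnegative, so each is at most $1/50<\ln(49/48)$. This gives $m_i\in[3/4,4/3]$ and $w^\top M^{-1}w\le1/12$. Hence $\|w\|\le1/3$, proving (a), and also $\|M^{-1}w\|\le1/3$.

Finally, $\|M^{-1}R^{-1}(z-x')\|\le\frac49+\frac13<1$. After a rejection we thus have $u^\top x'+\sqrt{u^\top\Sigma'u}\ge u^\top z>b+\Delta$. ∎

**Lemma 3.** *An accepted epoch increases $V$ by at least*
$$\frac38-\frac a{2A}-\frac a{\theta\sqrt{nA}}-18\theta^2Y,$$
*where the random variables $Y\ge0$ satisfy $\Pr(\sum_kY_k>135KL)\le e^{-KL}$.*

*Proof.* We first show that $\ell\ge1/(2\bar a)$ on $\{\Phi\le V+1\}$. If $n=1$, this follows from (3) and $\|g_1\|\le1$. Otherwise $\gamma=1$ and the set lies in $\mathcal E$. There the standard telescoping bound for projected gradient steps gives $\sum_tg_t^\top(x_t-x)\le r\sqrt n$, as required.

It follows that $\Phi+2\bar a[\ell]_+\ge V+1$ everywhere. By the minimax theorem, the chosen $a$ satisfies $\Phi+2a\ell\ge V+1$. Averaging with (3) gives
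$$\Phi(x)+a\ell(x)\ge V+\frac12+\frac A4\|x-q\|^2.\tag4$$
Define
$$\xi=\frac1n\sum_t(g'_t-g_t),\qquad\zeta=\frac1n\sum_t(g'_t-g_t)^\top(q-x_t),\qquad Y=n\Big(\|\xi\|^2+\frac{\zeta^2}{r^2}\Big).$$
Since $B$ does not decrease, the updated $\Phi$ is at least
$$\Phi(x)+a\Big[\ell(x)-\frac r{\sqrt n}-\frac1{2\bar a}+\xi^\top(x-q)+\zeta\Big].$$
By (4), the increase of $V$ is at least
$$\frac12-\frac{3a}{\sqrt{nA}}-\frac a{2\bar a}-\frac{a^2\|\xi\|^2}A-a|\zeta|.$$
The stated bound follows from $1/\bar a\le1/A+1/(\theta\sqrt{nA})$, $\theta\le1/6$, and
$$\frac{a^2}A\le\theta^2n,\qquad a|\zeta|\le\frac{3\theta\sqrt n|\zeta|}r\le\frac18+\frac{18\theta^2n\zeta^2}{r^2}.$$

If $n=1$, then $Y\le4$ and there are at most $K$ accepted epochs, so the tail bound holds. Otherwise there are exactly $K$ epochs. For the analysis, draw the missing samples in rejected epochs too, so that $Y$ is always defined.

We use Pinelis's inequality [16, Theorem 3.5]: a Hilbert-space martingale starting at zero, with increments of norm at most $b_i$, reaches norm $t$ with probability at most $2\exp(-t^2/(2\sum b_i^2))$. Center each sample at $\bar g(x_t)$ and order the first pass before the second. Then $(\xi,\zeta/r)$ is a sum of $2n$ martingale differences of norm at most $2\sqrt2/n$.

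Conditionally on earlier epochs, $\Pr(Y\ge s)\le2e^{-s/32}$, and so $\mathbb Ee^{Y/64}\le3$. Markov's inequality gives $\sum Y\le64(K\ln3+KL)\le135KL$ with probability at least $1-e^{-KL}$. ∎

**Theorem 1.** *Under A1–A3, Algorithm 1 uses at most $T$ stochastic gradients, at most $N=\lceil C_0d\ln(1+\kappa^2T/d)\rceil$ constraint evaluations, and one projection onto $\mathcal D$. Its output is feasible. With $L=1$,*
$$\mathbb Ef(\widetilde x)-f_*\le\frac{CG_1^2}{\beta T}.$$
*With $L=\ln(3/\delta)$ for $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$f(\widetilde x)-f_*\le\frac{CG_1^2\ln(3/\delta)}{\beta T}.$$

*Proof.* There are at most $K/\gamma=N$ epochs, and at most $K$ are accepted. If $n=1$, rejected epochs use no gradients. If $n>1$, there are only $K$ epochs. Thus at most $2nK\le T$ gradients are used.

By (2), we may assume $\theta^2T\ge1$. Since $N\ge C_0\ln(1+T)$, we then have $K\ge75\ln T$. Put $U=\theta K\sqrt n$, so that
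$$\theta^2KT/4\le U^2\le\theta^2KT/2.$$
The update of $A$ satisfies $A_{k+1}\le\frac32A_k$ and $\sqrt{A_{k+1}}\le\sqrt{A_k}+\theta\sqrt n/4$. Telescoping gives
$$A_{\rm end}\le U^2,\qquad\sum_{k<l}\frac{a_k}{\sqrt{A_k}}\le5\sqrt{A_l},\qquad\sum_k\frac{a_k}{2A_k}\le\frac32\ln\frac{A_{\rm end}}{A_1}\le\frac K{50}.\tag5$$

*Lower bound on the potential.* Sum Lemmas 2 and 3, and use (5) and $18\cdot135\,\theta^2L\le1/50$. With probability at least $1-e^{-KL}$,
$$V_{\rm end}-V_{\rm init}\ge\frac{3K}8-\frac{2K}{50}-\frac{5K\sqrt{A_{\rm end}}}U.\tag6$$

*Upper bound on the potential.* Initially $V_{\rm init}=\nu d\,(1+\ln(B_{\rm init}/(2\nu)))$. At the end, $(x_*,\sigma^2I)$ is admissible for $\sigma^2=\min\{\Delta^2,2\nu/B_{\rm end}\}$.

Put $R=10^6\kappa^2T/N$. Then $A_{\rm end}/A_*\le R$ and $2\nu/(\Delta^2A_*)\le R^2$. Hence
$$V_{\rm end}-V_{\rm init}\le Q_{\rm end}(x_*)+2\nu d\,[\ln R]_+\le Q_{\rm end}(x_*)+\frac K{50}.\tag7$$
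For the last inequality, $\kappa^2T\le d$ implies $R\le1$. Otherwise $N\ge10^6d$, and so $d[\ln R]_+\le d\ln(\kappa^2T/d)\le N/C_0$.

Write $x_{k,t}$ and $g'_{k,t}$ for the points and fresh samples of epoch $k$. Define $S=\sum_ka_k(F(z_k)-f_*)\ge0$ and
$$Z=\sum_k\frac{a_k}n\sum_t\Big[(g'_{k,t}-\bar g(x_{k,t}))^\top(x_*-x_{k,t})-\tfrac14\|x_*-x_{k,t}\|^2\Big].$$
By Lemma 1, accepted points satisfy $\operatorname{dist}(z_k,\mathcal D)\le\kappa\tau_k$. With A1 and Jensen's inequality, this gives
$$Q_{\rm end}(x_*)\le2A_1-S+Z+\kappa\sum_ka_k\tau_k.$$
Here $2A_1=K/50$, and (5) yields
$$\kappa\sum_ka_k\tau_k\le\frac{2U^2}T+5\kappa\sqrt{12\gamma A_*}\le\frac K{50}.$$
Combining with (6) and (7),
$$\frac K4+S\le\frac{5K\sqrt{A_{\rm end}}}U+Z.\tag8$$

*The noise term.* Fix $v\in(0,1]$ and let $\lambda=1/(2\theta^2Kv)$. Restrict the sum defining $Z$ to epochs with $A_k\le v^2U^2$. In these epochs $\lambda a_k/n\le1/2$.

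The points, the acceptance decision and $a_k$ are all fixed before the fresh samples are drawn. Hoeffding's lemma gives $\mathbb E\exp((g'-\bar g)^\top w)\le\exp(\|w\|^2/2)$ for any fixed $w$. So the exponential of $\lambda$ times the restricted partial sums is a supermartingale. Since $2\theta^2L\le1$, for every $s\ge1$,
$$\Pr\big(A_{\rm end}\le v^2U^2\text{ and }Z>vsK\big)\le e^{-sL}.\tag9$$

Apply (9) with $v=1/(25s)$ and with $v=1$. Work outside the three exceptional events, whose total probability is at most $e^{-KL}+2e^{-sL}$. If $\sqrt{A_{\rm end}}\le U/(25s)$, then (8) gives $K/4\le6K/25$, which is false. Thus $A_{\rm end}>U^2/(625s^2)$. The choice $v=1$ in (9), together with (8), gives $S\le6sK$. By (2) and convexity,
$$f(\widetilde x)-f_*\le\frac{8A_1+S}{2A_{\rm end}}\le\frac{8750s^3}{\theta^2T}=\frac{Cs^3L}T.$$
Taking $s=1$ proves the high-probability bound. For the expectation, take $L=1$ and integrate the tail $2e^{-s}$. The failure of (6) contributes at most $4e^{-K}\le4/T$. ∎

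**Corollary 1.** *With any budgets of $T\ge1$ gradients and $M\ge1$ evaluations, and one projection, one can achieve*
$$\mathbb Ef(\widetilde x)-f_*\le\frac{CG_1^2}\beta\Big(\frac1T+\frac{\kappa^2}M\,e^{-M/(2C_0d)}\Big).$$

*Proof.* Apply Theorem 1 with $T'=\min\{T,\lfloor d\kappa^{-2}(e^{M/(C_0d)}-1)\rfloor\}$, and use $e^x-1\ge xe^{x/2}$. If $T'<2$, return $\mathcal P_{\mathcal D}[x_0]$. ∎

**Remark.** At the budget $M=T$ used in [3, 20], their factor $\kappa^2$ becomes $1+\kappa^2e^{-T/(2C_0d)}$. Up to an absolute constant, the new bound is never worse in any dimension. Unlike Theorem 2 of [3], our high-probability bound also has no $\log\log T$ factor.

These are oracle complexity results, and the constants are large. Each epoch solves log-determinant programs over the stored halfspaces, and each SGD step projects onto the intersection of $\mathcal X$ with a known ellipsoid. We assume these computations are exact. None of them accesses $c$ or $\mathcal D$.

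### 3.3 A PROJECTION-ONLY VARIANT

**Corollary 2.** *Under A1 alone, for any closed convex $\mathcal D$, both bounds of Theorem 1 hold with $O(d\ln(1+T/d))$ projections and no other access to $\mathcal D$.*

*Proof.* Take $c=\operatorname{dist}(\cdot,\mathcal D)$. It satisfies A2 and A3 with $\kappa=1$, and one projection evaluates it. ∎

## 4 LOWER BOUNDS

Both bounds below allow the method to know $f$ completely. They concern deterministic methods, which include Algorithm 1 when the gradients are exact. The proofs are in the supplemental materials.

**Theorem 2.** *Let $d\ge13$ and $M\ge0$. There are $f$ and $\mathcal X$ satisfying A1 with the following property. For every deterministic method that makes $M$ projections at arbitrary points of $\mathbb R^d$, there is a set $\mathcal D$ as in Section 3.1 on which the output is infeasible or has error at least*
$$\frac{G_1^2}{C\beta d^4}\,e^{-CM/d}.$$

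Thus the rate of Theorem 1 requires $M=\Omega(d\ln T)$ once $T\ge\max\{d^5,C\}$, matching Corollary 2. Taking $c=\operatorname{dist}(\cdot,\mathcal D)$, the same bound applies to the total number of projections and evaluations.

The next result concerns methods that use their projection only to round a point $\widehat x$ through (2), as ours does.

**Theorem 3.** *Let $d\ge2$, $\kappa\ge16$ and $M\ge1$. Suppose a deterministic method computes $\widehat x\in\mathcal X$ from $M$ evaluations and no projections. Then on some instance of A1–A3 with condition number $\kappa$,*
$$f(\widehat x)+G_1\operatorname{dist}(\widehat x,\mathcal D)-f_*\ge\frac{G_1^2}{C\beta}\min\Big\{1,\frac{\kappa^2}Me^{-CM/d}\Big\}.$$

This matches the second term of Corollary 1, up to absolute constants in the prefactor and the exponent.

## 5 AN EXAMPLE: THE SEMIDEFINITE CONSTRAINT

The metric learning problem in [3] constrains a symmetric $p\times p$ matrix by $c(W)=\epsilon-\lambda_{\min}(W)\le0$. Here $G_2=1$ and $\rho=1/\sqrt p$ [20]. The matrix $W=0$ shows that the value $\rho=1$ used in [3] is too large.

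The bounds of [3, 20] are therefore $O(pG_1^2/(\beta T))$, with $T$ eigenvector computations. Theorem 1 gives $O(G_1^2/(\beta T))$ with $O(p^2\ln(1+T/p))$ eigenvector computations and one projection. It needs fewer samples by a factor of order $p$, and fewer evaluations once $T\gg p^2\ln p$.

## 6 CONCLUSIONS

The optimal rate for stochastic strongly convex optimization can be reached with $O(d\log(\kappa T))$ accesses to the constraint in total, and with no loss in $d$ or $\kappa$ in the error. For projections, $\Theta(d\log T)$ is the exact order for deterministic methods when $d\ge13$ and $T\ge\max\{d^5,C\}$. We leave open the exact order for smaller $T$, the extension of Theorem 2 to randomized methods, and a practical implementation.

## SUPPLEMENTAL MATERIALS

Notation is local to each proof. Other values of $G_1$ and $\beta$ follow by rescaling.

### Proof of Theorem 2

Let $n=\lfloor(d-1)/12\rfloor$ and write $x=(h,u,v)\in\mathbb R\times\mathbb R^{6n}\times\mathbb R^{6n}$. Any remaining coordinates are left unconstrained. Treat the output as query $M+1$. Group the queries into levels $j=0,\dots,J-1$ of $n$ steps each, where $J=\lceil(M+1)/n\rceil$ and the last level may be incomplete. Put
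$$s_j=\frac{32^{-j}}{6\sqrt n},\qquad\omega=\frac{s_J}{4n},\qquad\lambda_j=32^{-j}\omega,\qquad e_j=\lambda_js_j.$$
Let $f(x)=h+\|v\|+\frac{e_J}2\|x\|^2$, and let $\mathcal X$ be the ball of radius $4$ around $(1,0,0)$. Then A1 holds with $G_1=2$ and $\beta=e_J$.

**Step 1: choosing directions.** Level $j$ has a center $z_j\in\mathbb R^{6n}$, with $z_0=0$. Let step $k$ be the $i$-th step of level $j$, with query $\bar x=(\bar h,\bar u,\bar v)$. The adversary chooses a unit vector $a_k$, answers the query, and then *records* at most two points of $\mathbb R^{6n}$, specified in Step 3.

Let $S$ be the sum of the earlier directions of this level. We require:

1. $a_k$ is orthogonal to $z_j,\bar u,\bar v$, and to the earlier directions and recorded points of this level.
2. For $t\ge1$, $a_k$ is orthogonal to every direction $a$ of level $j-t$ with $|a^\top S|\ge2^t$.
3. For $t\ge1$, every point $p$ recorded in level $j-t$ satisfies $|a_k^\top(p-z_j)|\le2^t\|p-z_j\|/\sqrt n$.

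Such a vector exists. Condition 1 imposes at most $3n$ equations. Each level's directions are orthonormal and $\|S\|^2\le n$. By Bessel's inequality, condition 2 imposes at most $\sum_{t\ge1}n4^{-t}\le n$ equations.

For condition 3, put $w_p=2^{-t}(p-z_j)/\|p-z_j\|$, omitting $p=z_j$. The matrix $\sum_pw_pw_p^\top$ has trace at most $n$. Impose orthogonality to its at most $n$ eigenvectors with eigenvalue above $1$. A subspace of dimension at least $n$ remains, on which $\sum_p(w_p^\top a)^2\le\|a\|^2$.

In this subspace, the polyhedron $\{a:|w_p^\top a|\le1\text{ for all }p\}$ contains a line or has a vertex with at least $n$ tight constraints. Either way it contains a vector of norm at least $\sqrt n$. Normalizing that vector gives $a_k$.

**Step 2: auxiliary functions.** Define the $\omega$-Lipschitz convex function
$$\varphi_k(p)=\lambda_j\max\Big\{\Big(2-\frac{i-1}n\Big)s_j+a_k^\top p,\ \frac{\|p-z_j\|}{\sqrt n}-8s_j\Big\}.$$
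Let $U_0=\mathbb R^{6n}$ and $U_k=U_{k-1}\cap\{\varphi_k\le-2e_j\}$. Let $c_k=z_j-5s_j(S+a_k)$, and let $z_{j+1}$ be the last $c_k$ of level $j$. We prove three facts.

**(F1)** *$c_k\in U_k$, and $U_k$ lies in the unit ball.*

Take $l\le k$ in level $j'$. Summing the shifts gives $\|c_k-z_{j'}\|\le6\sqrt n\,s_{j'}$. By condition 2, each partial sum of directions in level $j'+t$ has inner product at most $2^t+1$ in absolute value with $a_l$. Therefore
$$a_l^\top c_k\le-5s_{j'}+5s_{j'}\sum_{t\ge1}32^{-t}(2^t+1)\le-4s_{j'}.$$
So $\varphi_l(c_k)\le-2e_{j'}$. The second branch of $\varphi_1$ gives the inclusion in the unit ball.

Now let $p$ be recorded at step $k$, and let $l>k$. We claim that
$$\varphi_l(p)\le\lambda_j\max\Big\{\Big(2-\frac in\Big)s_j,\ \frac{\|p-z_j\|}{\sqrt n}-8s_j\Big\}.\tag{10}$$
Within level $j$, this follows from $a_l^\top p=0$. In level $j+t$, put $R=\|p-z_j\|/(s_j\sqrt n)$. Conditions 1 and 3 give
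$$\varphi_l(p)\le32^{-t}e_j\big(2\cdot32^{-t}+2^t(R+6)\big)\le e_j\frac{R+7}{16}\le e_j\max\{1,R-8\},$$
which proves (10). For such $p$ and $l$ we obtain two more facts.

**(F2)** *If $p\in U_k$, then $\varphi_l(p)+\varphi_k(p')\le0$ for all $p'\in U_l$.*

Indeed, (10) gives $\varphi_l(p)\le2e_j$, while $\varphi_k(p')\le-2e_j$.

**(F3)** *If $|a_k^\top p|\le4\omega$ or $\|p\|\ge3$, then $\varphi_k(p)\ge\max\{\varphi_l(p),e_J\}$.*

In the first case use $4\omega\le s_j/n$. In the second, $\|p-z_j\|\ge2$, so the second branch contributes at least $4e_j$. In both cases $\varphi_k(p)$ is at least the right side of (10).

**Step 3: answering projections.** Define
$$\mathcal C=\{(h,u,0):h\ge\omega\|u\|\},$$
$$O_k=\{(h,u,v):h\ge\varphi_k(u)+y^\top v\ \text{ for all }y\in U_k\},$$
$$P_k=\{(h,u,v):u\in U_k,\ h\le1,\ y^\top v-h\le\varphi_k(y)\ \text{ for all }y\in\mathbb R^{6n}\}.$$
We have $O_k+\mathcal C=O_k$. The set $P_k$ is compact and convex and lies in $\{\|v\|\le\omega\}$. Also $P_k\subseteq O_k$, because $\varphi_k\le0$ on $U_k$. Every tangent plane $y\mapsto y^\top v-h$ of a branch of $\varphi_k$ has $h\le3\omega\le1$. Hence
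$$\max_{P_k}\,(-h+g^\top u+y^\top v)=\varphi_k(y)+\max_{u\in U_k}g^\top u.\tag{11}$$

The adversary keeps closed convex sets $I\subseteq O$, both invariant under adding $\mathcal C$. The set $I$ grows and is always a compact set plus $\mathcal C$. The set $O$ shrinks. Initially
$$I=\{(1,0,v):\|v\|\le\omega\}+\mathcal C,\qquad O=\{\|v\|\le\omega\}.$$
Every answer will be the correct projection for all closed convex sets between the updated $I$ and $O$. Before step $k$, for every continuation and every $l\ge k$, we maintain
$$I\subseteq O_l,\qquad P_l\subseteq O,\qquad(-e_J,c_l,0)\in O.\tag{12}$$
This holds initially because $\varphi_l(0)\le\omega$ and $2\omega<1$.

At step $k\le M$, put $I'=\operatorname{conv}(I\cup P_k)+\mathcal C$ and $O'=O\cap O_k$. Then $I'\subseteq O'$. By invariance under $\mathcal C$, every outer normal $(-\eta,\tilde g,\tilde y)$ of either set satisfies $\|\tilde g\|\le\omega\eta$.

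*Case 1: $\operatorname{dist}(\bar x,I')\le1$.* Answer $x=(h,u,v)=\mathcal P_{O'}[\bar x]$. The normal $\bar x-x$ has length at most $1$. Thus $\|\bar u-u\|\le\omega$ and $|a_k^\top u|\le\omega$.

The point $(1,0,0)\in O$ is interior to $O_k$, so the normal cone of $O'$ at $x$ is the sum of those of $O$ and $O_k$. Hence there is a single $y'\in U_k$ such that $x$ is also the projection of $\bar x$ onto
$$O\cap\{(h',u',v'):h'\ge\varphi_k(u')+y'^\top v'\}.$$
Replace $O$ by this set and $I$ by $\operatorname{conv}(I\cup\{x\})+\mathcal C$. Record $u$ and $y'$.

For $l>k$, (F3) at $u$ gives $x\in O_l$. By (F2) at $y'$, the set $P_l$ satisfies the new inequality. By (F1), so does $(-e_J,c_l,0)$. Thus (12) is preserved.

*Case 2: $\operatorname{dist}(\bar x,I')>1$.* Answer $x=(h,u,v)=\mathcal P_{I'}[\bar x]$. Choose $x'=(h',u',v')\in P_k$ with $x\in\operatorname{conv}(I\cup\{x'\})+\mathcal C$, and replace $I$ by this set. Intersect $O$ with the halfspace
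$$H=\{\xi:(\bar x-x)^\top(\xi-x)\le0\}\supseteq I'.$$
Record $u'$. By (F2), $x'\in O_l$ for $l>k$.

If $\bar x-x$ has $\eta=0$, then $H$ depends only on $v$. It contains the initial $I$, hence all of $\{\|v\|\le\omega\}$, and $O$ is unchanged.

Otherwise write $\bar x-x=\eta(-1,g,y)$ and record $y$. If $\|y\|<3$, then $\|\bar x-x\|>1$ forces $\eta>1/4$, and so $|a_k^\top y|=|a_k^\top v|/\eta\le4\omega$. Thus (F3) applies to $y$ whatever its norm. Since $H\supseteq P_k$, (11) and (F3) show that $H$ contains $P_l$ and $(-e_J,c_l,0)$. Again (12) is preserved.

**Step 4: the error.** At step $k=M+1$, set $\mathcal D=O\cap O_k$. By (12), $I\subseteq\mathcal D\subseteq O$, so all answers are correct. Moreover $(-e_J,c_k,0)\in\mathcal D$, and so
$$f_*\le-e_J+\tfrac12e_J(e_J^2+1)\le-e_J/4.$$
Every feasible point has $h+\|v\|\ge\varphi_k(u)$. At the output, $a_k^\top\bar u=0$ and hence $\varphi_k(\bar u)>0$. A feasible output therefore has error at least
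$$\frac{e_J}4=\frac{e_J^2}{16}\cdot\frac{G_1^2}\beta,\qquad e_J=\frac{32^{-3J}}{144n^2}.$$
Since $J\le1+M/n$ and $n\ge d/24$, this is the claimed bound.

It remains to check the conditions on $\mathcal X$. The inequality $f(x_*)<0$ forces $\|u_*\|<3$ and $-1\le h_*<0$, and $\|v_*\|\le\omega$. So $x_*\in\mathcal X$. The center of $\mathcal X$ is feasible, so $\mathcal P_{\mathcal D}(\mathcal X)\subseteq\mathcal X$. ∎

### Proof of Theorem 3

We place the classical nested-cube function of [13] in the constraint. Put $\Lambda=\kappa/16$, $m=\min\{M,d-1\}$, $J=\lceil M/m\rceil$, and
$$g=\min\Big\{\frac12,\frac{\Lambda^2\,144^{2-2J}}{72m}\Big\},\qquad s_j=\frac{3g\,144^{J-1}}\Lambda\,12^{-j},\qquad\lambda_j=12^{-j}\Lambda.$$
Let $(h,u)\in\mathbb R\times\mathbb R^m$ be the first coordinates of $x$. Let $\mathcal X$ be the unit ball and $f=h+\frac12\|x\|^2$, so $G_1=2$ and $\beta=1$. We take
$$c(x)=\max\{\|x\|-1,\ \varphi(u)-h\},$$
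where $\varphi$ is the maximum of the following pieces. Pad the number of queries to $mJ$.

Level $j=0,\dots,J-1$ has a center $z_j$, with $z_0=0$, and starts with the piece $\lambda_j(\|u-z_j\|_\infty-2s_j)$. For each of its $m$ queries $\bar u$, choose a coordinate $i$ not yet used in this level that maximizes $|\bar u_i-z_{j,i}|$. Let $\sigma_i\in\{\pm1\}$ be the sign of this difference, and add the piece
$$\lambda_j\big(\sigma_i(u_i-z_{j,i})+s_j/2\big).$$
After the level, put $z_{j+1}=z_j-s_j\sigma$. The oracle answers with the first maximal piece of $c$ created so far.

At a query with $t=\|\bar u-z_j\|_\infty$, the existing pieces of $\varphi$ reach at least $\lambda_j\max\{s_j/2,t-2s_j\}>0$. Later pieces of the same level do not exceed the new one. Pieces of later levels are at most $\lambda_j(t+2s_j)/12$, which is below this bound. So the answers are valid both for $\varphi$ and for $[\varphi]_+$.

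At $u^\circ=z_J$ we have $\|u^\circ-z_{j+1}\|_\infty\le s_j/11$. Hence each piece of level $j$ is at most $-\lambda_js_j/3\le-g$ there. Also $\|u^\circ\|^2\le2ms_0^2\le g/4$.

In both instances $c$ is $2\Lambda$-Lipschitz and $c(\frac12,u^\circ)\le-\frac14$. Moving toward this point shows $\operatorname{dist}(x,\mathcal D)\le8[c(x)]_+$ on $\mathcal X$. So A2 and A3 hold with $G_2/\rho=\kappa$.

Let $\widehat h$ be the first coordinate of the common output.

- For $[\varphi]_+$, we have $\mathcal D\subseteq\{h\ge0\}$ and $f_*\le f(0,u^\circ)\le g/8$. The quantity in the theorem is at least $|\widehat h|-g/8$.
- For $\varphi$, we have $f_*\le f(-g,u^\circ)\le-5g/8$. The quantity is at least $\widehat h+5g/8$.

These two bounds sum to at least $g/2$, so one of them is at least $g/4$. Since $m\le M$ and $J-1\le2M/d$, the theorem follows. ∎
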